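\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ee}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\hid}{\mathrm{hid}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Minimax Quantiles for Low-Rank Matrix Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

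\begin{abstract}
We determine the minimax quantile of the squared Frobenius loss, with its
exact constant, for estimating an $m\times n$ matrix of rank at most $r$
when $m/n\to\beta\in(0,1]$ and $1\ll r\ll n$. Equivalently, we find the
optimal error exponent and the strong-converse exponent at every loss
threshold. The results hold for Gaussian noise and for isotropic
bounded-energy noise.

The quantile has a phase transition in the confidence level. Up to a
critical value of $\log(1/\delta)/(rn)$, the model behaves like a linear
space of the same dimension. Beyond that value it is strictly harder, because
the dominant failure is then a strong signal concealed in the spectrum of
the noise. The exponent consists of two explicit curves joined by their
common tangent, and is attained by an explicit family of singular-value
shrinkers. For bounded rank, the same formula holds outside the tangent
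segment.
\end{abstract}

\section{Introduction}
Consider a matrix $M\in\mathbb R^{m\times n}$ of rank at most $r$, observed
as $Y=M+Z$, where the entries of $Z$ have variance $\sigma^2$. How small an
error can be guaranteed with failure probability at most $\delta$? The
answer is the minimax quantile of Ma et al.~\cite{MVS}. For noise uniform on
a Frobenius ball and $\delta\le1/4$, Esposito~\cite{Esp} showed that the
minimax quantile of $\|\widehat M-M\|_F^2$ is within universal constants of
\[
\sigma^2\min\{s_r+\log(1/\delta),\,mn\},\qquad s_r:=r(m+n-r).
\]
The first term comes from Maximal Leakage and the second from a two-point
test. Both are relaxations of a Neyman--Pearson metaconverse, and
\cite{Esp} asks when such relaxations are sharp up to constants or
exponents.

This paper finds the exponents of the low-rank model. They cannot be read
off from a bound that holds up to constants, since a constant factor in the
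loss changes the failure probability exponentially in $s_r$.

A natural guess is that only the dimension matters. Near a matrix with very
large singular values the model is almost a linear space of dimension $s_r$,
so no estimator can beat the law $\sigma^2\chi^2_{s_r}$. We prove that this
guess is correct at low and moderate confidence, and that it is wrong at
high confidence.

The reason is a second obstruction, which has no analogue in a linear space.
A strong rank-one component normally produces a singular value of $Y$
outside the spectrum of the noise. With exponentially small probability it
produces none, and is instead spread over many singular vectors near the
spectral edge. No estimator can then recover any appreciable part of it. We
call such a component \emph{hidden}. For large losses, hiding is
exponentially more likely than a $\chi^2$ deviation of the same size. Our
main theorem shows that there is no third obstruction.

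\subsection{Contributions}
\begin{enumerate}
\item We determine the error exponent and the strong-converse exponent
(Theorem~\ref{thm:main}), and hence the minimax quantile with its exact
constant (Corollary~\ref{cor:quantile}).
\item We prove a converse in which some components of the signal are very
large and the others are hidden (Proposition~\ref{prop:converse}).
\item We construct shrinkers that match the converse uniformly over the
unbounded parameter space (Proposition~\ref{prop:achieve}).
\item We transfer the results to the bounded-energy model of~\cite{Esp}
(Theorem~\ref{thm:ball}). We also show that the sub-Gaussian guarantee
$\sigma(\sqrt{s_r}+\sqrt{2\log(1/\delta)})$, valid in a linear space, is
unattainable here (Corollary~\ref{cor:subg}).
\end{enumerate}

\subsection{Related work}
\paragraph{Minimax quantiles and exponents.}
The quantile rates in~\cite{MVS,Esp} hold up to constants. Exact quantiles
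are known for Gaussian mean estimation and linear regression~\cite{EME}.
Large-deviation efficiency of estimators is studied in a general setting
in~\cite{PS}. Our converse uses the change-of-measure argument behind the
sphere-packing bound of channel coding~\cite{CK}. To the best of our
knowledge, neither exponent was known for a low-rank model.

\paragraph{Matrix denoising.}
Donoho and Gavish~\cite{DG} found the minimax risk of singular-value soft
thresholding. The shrinker $\eta_0$ below, which minimises the limiting loss
at fixed rank, is due to Shabalin and Nobel~\cite{SN} and Gavish and
Donoho~\cite{GD}. These works concern typical or expected losses. At fixed
$\delta$ our formula agrees with the worst-case loss of $\eta_0$; the new
content is in the two tails.

\paragraph{Spherical integrals.}
Rank-one spherical integrals and their saturation at the spectral edge were
analysed in~\cite{GM}, and the rectangular case was studied in~\cite{BG}.
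Extensions to finite and sublinear rank appear in~\cite{GH,HK}.
Lemma~\ref{lem:spherical} is an upper bound of this type, for which we give
a direct proof. The cost of hiding is the rectangular analogue of a
lower-tail rate computed by Ma\"{\i}da~\cite{Mai}. Our treatment of outlying
singular values follows~\cite{BDG}.

\section{Preliminaries}
\subsection{Minimax quantile risk}
Throughout, $n\to\infty$, $m\le n$, $m/n\to\beta\in(0,1]$ and
$1\le r=o(n)$. Except in Section~\ref{sec:ball}, $Z$ has independent
$\cN(0,\sigma^2)$ entries. We write $\|\cdot\|$ for the operator norm, and
$\Theta_r$ for the set of matrices of rank at most $r$. An estimator is any
measurable map into $\mathbb R^{m\times n}$. Unlike~\cite{Esp}, we do not
require its values to lie in $\Theta_r$. The loss is
\[
\ell(\widehat M,M):=\frac{\|\widehat M-M\|_F^2}{\sigma^2rn}.
\]
By scaling we may, and do, take $\sigma^2=1/n$.

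\begin{definition}
The minimax failure probability and the minimax quantile are
\begin{align*}
F_n(\rho)&:=\inf_{\widehat M}\sup_{M\in\Theta_r}P_M\{\ell(\widehat M,M)>\rho\},\\
\cM_n(\delta)&:=\inf_{\widehat M}\sup_{M\in\Theta_r}
\inf\bigl\{\rho:P_M\{\ell(\widehat M,M)>\rho\}\le\delta\bigr\}.
\end{align*}
\end{definition}
For a scalar function $\eta$, the \emph{shrinker} $\eta(Y)$ applies $\eta$ to
the singular values of $Y$ and keeps its singular vectors.

\subsection{Spectral quantities}
Set $b:=1+\sqrt\beta$ and
\[
\zeta(t):=\frac{(1+t)(\beta+t)}t,\qquad
j(t):=\frac12\bigl\{t-\log(1+t)-\beta\log(\beta+t)\bigr\}.
\]
Note that $2j'(t)=t\zeta'(t)/\zeta(t)$. For $z\ge b^2$, the equation
$\zeta(t)=z$ has roots $t_-(z)\le\sqrt\beta\le t_+(z)$.

In probability, $\|Z\|\to b$ and the empirical law of the singular values of
$Z$ converges to the Marchenko--Pastur singular-value law $\mu$, whose
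support ends at $b$~\cite{BS}. Its Stieltjes transform and the integral of
that transform are, for $z\ge b^2$,
\begin{equation}\label{eq:MP}
\beta\int\frac{\mu(\mathrm dt)}{z-t^2}=\frac{t_-(z)}{1+t_-(z)},\qquad
\frac\beta2\int\log\Bigl(1-\frac{t^2}z\Bigr)\mu(\mathrm dt)=j(t_-(z))-j(0).
\end{equation}
For $\lambda\in[0,1)$ we always write $a:=1-\lambda$. For $w\ge b$, define
\begin{equation}\label{eq:K}
K_\lambda(w):=j(t_+(w^2/a))-j(t_-(w^2)),\qquad I:=K_0,\qquad\eta_0:=I'.
\end{equation}
Differentiating and solving the quadratic for $t_\pm$ gives
\begin{gather}
\eta_0(y)^2=y^2-2(1+\beta)+\frac{(1-\beta)^2}{y^2},\label{eq:eta0}\\
K_\lambda'(w)=\frac{t_+(w^2/a)-t_-(w^2)}w
=\frac{\lambda w}{2a}+\frac{\eta_0(w/\sqrt a)}{2\sqrt a}+\frac{\eta_0(w)}2.\label{eq:Kprime}
\end{gather}
The inverse of $\eta_0$ is $t\mapsto\frac12(\sqrt{t^2+4}+\sqrt{t^2+4\beta})$.
Hence $\eta_0$ is increasing and concave, and $K_\lambda$ is increasing,
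convex and unbounded.

\subsection{The exponent}
The costs of the two obstructions are
\begin{align*}
E_\lin(\rho)&:=\frac{1+\beta}2(\tau-1-\log\tau),
&&\text{where }\tau=\frac\rho{1+\beta}>0,\\
E_\hid(\rho)&:=\frac{\rho-\nu}2-j(\nu)+j(\sqrt\beta),
&&\text{where }(1+\nu)(\beta+\nu)=b^2\rho,\quad\rho,\nu\ge\sqrt\beta.
\end{align*}
To compare them, let $\nu_\lambda:=t_+(b^2/a)$ and
\[
\Lambda_\lin(\lambda):=-\frac{1+\beta}2\log a,\qquad
\Lambda_\hid(\lambda):=K_\lambda(b)=j(\nu_\lambda)-j(\sqrt\beta).
\]
Then $2\Lambda_\lin'=(1+\beta)/a$ and $2\Lambda_\hid'=\nu_\lambda/a$. For
either subscript, substitution shows that
\begin{equation}\label{eq:legendre}
E_\bullet(\rho)=\frac{\lambda\rho}2-\Lambda_\bullet(\lambda)
\qquad\text{at }\rho=2\Lambda_\bullet'(\lambda).
\end{equation}
The difference $\Lambda_\hid-\Lambda_\lin$ vanishes at $0$. Since
$\nu_\lambda$ increases from $\sqrt\beta<1+\beta$ to infinity, this
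difference first decreases and then increases to infinity. It therefore has
a unique zero $\lambda_\star\in(0,1)$, and $\nu_{\lambda_\star}>1+\beta$.

\begin{definition}
Let $\rho_1:=(1+\beta)/(1-\lambda_\star)$ and
$\rho_2:=\nu_{\lambda_\star}/(1-\lambda_\star)$, and set
\[
E(\rho):=\begin{cases}
E_\lin(\rho),&0<\rho\le\rho_1,\\
\lambda_\star\rho/2-\Lambda_\lin(\lambda_\star),&\rho_1\le\rho\le\rho_2,\\
E_\hid(\rho),&\rho\ge\rho_2.
\end{cases}
\]
\end{definition}
The function $E$ is convex and vanishes only at $1+\beta$. It is strictly
smaller than $E_\lin$ on $(\rho_1,\infty)$. We denote its inverses on
$(0,1+\beta]$ and $[1+\beta,\infty)$ by $E_-^{-1}$ and $E_+^{-1}$.

\section{Main Results}
\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] If $0<\rho<1+\beta$, then $-\dfrac1{rn}\log(1-F_n(\rho))\to E(\rho)$.
\item[(ii)] If $\rho>1+\beta$, and either $r\to\infty$ or
$\rho\notin(\rho_1,\rho_2)$, then $-\dfrac1{rn}\log F_n(\rho)\to E(\rho)$.
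\end{enumerate}
\end{theorem}
If $F_n(\rho)<\delta$ then $\cM_n(\delta)\le\rho$, and if $F_n(\rho)>\delta$
then $\cM_n(\delta)\ge\rho$. The theorem can therefore be inverted.

\begin{corollary}\label{cor:quantile}
Let $c\in[0,\infty)$. If $\delta_n\ge1/2$ and $1-\delta_n=e^{-(c+o(1))rn}$,
then $\cM_n(\delta_n)\to E_-^{-1}(c)$. If $\delta_n\le1/2$ and
$\delta_n=e^{-(c+o(1))rn}$, then
\[
\cM_n(\delta_n)\longrightarrow E_+^{-1}(c),
\]
provided that $r\to\infty$ or $c\notin[E(\rho_1),E(\rho_2)]$.
\end{corollary}

The theorem follows from two propositions, proved in
Appendix~\ref{app:proofs}.

\begin{proposition}[Converse]\label{prop:converse}
\begin{enumerate}
\item[(a)] For all $n$ and $\rho$, one has
$1-F_n(\rho)\le P\{\chi^2_{s_r}\le\rho rn\}$.
\item[(b)] Let $r=r_1+r_2$ with integers $r_1,r_2\ge0$ and $r_1/r\to\phi$.
If $\rho'>0$, $\rho''>\sqrt\beta$ and $\rho<\phi\rho'+(1-\phi)\rho''$, then
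\[
F_n(\rho)\ge\exp\bigl\{-rn\bigl[\phi E_\lin(\rho')+(1-\phi)E_\hid(\rho'')+o(1)\bigr]\bigr\}.
\]
\end{enumerate}
\end{proposition}

For $\lambda\in(0,1)$ and $w_0>b$, define
\begin{equation}\label{eq:shrinker}
\eta_{\lambda,w_0}(y):=\begin{cases}
0,&y\le w_0,\\
(y-w_0)/\lambda,&w_0\le y\le w_0+\lambda K_\lambda'(w_0),\\
K_\lambda'(w),&y=w+\lambda K_\lambda'(w)\text{ with }w\ge w_0.
\end{cases}
\end{equation}

\begin{proposition}[Achievability]\label{prop:achieve}
\begin{enumerate}
\item[(a)] If $K_\lambda(w_0)\ge\Lambda_\lin(\lambda)$, then for every $\rho>0$,
\[
\sup_{M\in\Theta_r}P_M\{\ell(\eta_{\lambda,w_0}(Y),M)>\rho\}
\le\exp\bigl\{-rn\bigl[\lambda\rho/2-K_\lambda(w_0)-o(1)\bigr]\bigr\}.
\]
\item[(b)] If $0<\rho<1+\beta$, there is a shrinker $\eta$, equal to
$\eta_0\mathbf 1_{[b,\infty)}$ outside a small interval next to $b$, such
that for every $\tilde\rho>\rho$,
\[
\inf_{M\in\Theta_r}P_M\{\ell(\eta(Y),M)\le\tilde\rho\}
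\ge\exp\bigl\{-rn\bigl[E_\lin(\rho)+o(1)\bigr]\bigr\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $s_r\sim(1+\beta)rn$, part (i) follows from
Proposition~\ref{prop:converse}(a), the Chernoff bound,
Proposition~\ref{prop:achieve}(b) and the continuity of $E_\lin$.

For (ii), the infimum of $K_\lambda(w_0)$ over the thresholds allowed in
Proposition~\ref{prop:achieve}(a) is
$\max\{\Lambda_\lin(\lambda),\Lambda_\hid(\lambda)\}$. Choose $\lambda$ as in
\eqref{eq:legendre} if $\rho\notin(\rho_1,\rho_2)$, and
$\lambda=\lambda_\star$ otherwise. This gives
$F_n(\rho)\le e^{-rn(E(\rho)-o(1))}$.

For the reverse bound we apply Proposition~\ref{prop:converse}(b). If
$\rho\le\rho_1$, take $\phi=1$ and let $\rho'\downarrow\rho$. If
$\rho\ge\rho_2$, take $\phi=0$ and let $\rho''\downarrow\rho$. Otherwise
$r\to\infty$, so every $\phi\in[0,1]$ is available. Take $\rho'=\rho_1$ and
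$\rho''=\rho_2$, and let $\phi\rho_1+(1-\phi)\rho_2\downarrow\rho$.
\end{proof}

\begin{remark}
In the remaining high-confidence regime $\log(1/\delta_n)\gg rn$, one has
$\cM_n(\delta_n)\sim2\log(1/\delta_n)/(rn)$. The lower bound follows from
Proposition~\ref{prop:converse}(a). For the upper bound, soft thresholding at
level $3$ is $1$-Lipschitz in Frobenius norm. When $\|Z\|\le3$, its error has
rank at most $2r$ and operator norm at most $6$. Gaussian concentration
gives the claim.
\end{remark}

\section{Applications}
\subsection{Isotropic bounded-energy noise}\label{sec:ball}
Let $D:=mn$, and let $Z$ be uniform on the Frobenius ball of radius
$\sigma\sqrt{D+2}$, as in~\cite{Esp}. The per-entry loss used there equals
$(\sigma^2r/m)\,\ell$.

\begin{theorem}\label{thm:ball}
Theorem~\ref{thm:main} and Corollary~\ref{cor:quantile} also hold for this
noise.
\end{theorem}
\begin{proof}
On the ball, the ratio of the uniform density to the Gaussian density is
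\[
c_D\exp\{(n\|Z\|_F^2-D-2)/2\},\qquad c_D\sim\sqrt{\pi D}.
\]
The ratio is at most $e^{o(rn)}$, so all our upper bounds on probabilities
carry over. It is at least $e^{-o(rn)}$ on any shell
$\{m-o(r)\le\|Z\|_F^2\le m\}$. It remains to check that the two Gaussian lower
bounds in the appendix hold with $Z$ restricted to such a shell.

Each construction contains a Gaussian block $G$ with $mn-O(rn)$ entries. For
$t=m+O(r)$, the chi-square density shows that
$\{t\le\|G\|_F^2\le t+1/n\}$ has probability at least
$e^{-O(r^2+\log n)}=e^{-o(rn)}$. The norm and the direction of $G$ are
independent, so conditioning on this event only rescales $G$ by $1+o_P(1)$.
This preserves the spectral properties used in both proofs.

In Proposition~\ref{prop:converse}(b), $G=Y_2$. Under $Q$, the quantity
$\|Y-M\|_F^2-\|G\|_F^2$ is within $o_P(r)$ of a deterministic number of order
$O(r)$, by \eqref{eq:lln}. In Proposition~\ref{prop:achieve}(b), $G$ is the
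lower right block of the noise. The other blocks are fixed by $(y,U,V)$ and
have squared norm $O(r)$. In both cases $t$ can be chosen to place $Z$ in the
shell with probability tending to one.
\end{proof}

\subsection{The price of high confidence}
\begin{example}
For square matrices,
\[
E_\lin(\rho)=\frac\rho2-1-\log\frac\rho2,\qquad
E_\hid(\rho)=\frac\rho2-2\sqrt\rho+\frac12\log\rho+\frac32.
\]
Numerically, $\lambda_\star\simeq0.216$, $\rho_1\simeq2.55$ and
$\rho_2\simeq3.49$, with $E(\rho_1)\simeq0.032$ and $E(\rho_2)\simeq0.134$.
The $\chi^2$ approximation thus fails as soon as $\log(1/\delta)$ exceeds
about $0.016\,s_r$. At $\log(1/\delta)=s_r$ it predicts a quantile of $9.0$,
whereas the true value is $12.7$.
\end{example}

\begin{corollary}\label{cor:subg}
As $c\to\infty$, $\sqrt{E_+^{-1}(c)}=\sqrt{2c}+1+\sqrt\beta+o(1)$. Hence, for
large fixed $c$ and $\delta=e^{-crn}$, no estimator satisfies
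\[
\|\widehat M-M\|_F\le(1+o(1))\,\sigma\bigl(\sqrt{s_r}+\sqrt{2\log(1/\delta)}\bigr)
\]
with probability at least $1-\delta$ for all $M\in\Theta_r$.
\end{corollary}
\begin{proof}
One has $E_\hid(\rho)=\rho/2-b\sqrt\rho+O(\log\rho)$ and $b>\sqrt{1+\beta}$.
Now apply Corollary~\ref{cor:quantile}.
\end{proof}

\subsection{Choice of the information measure}
Let $\tau=\rho/(1+\beta)<1$. Apply the H\"older--Sibson converse
of~\cite{Esp} to the $s_r$-dimensional Gaussian tangent model of
Section~\ref{app:converse}, with a diffuse prior. At order $\alpha$ it gives
the success exponent
\[
\frac{1+\beta}2\cdot\frac{(\alpha-1)(\log(1/\tau)-1)+\log\alpha}\alpha.
\]
At $\alpha=1/\tau$ this equals $E(\rho)$. By Theorem~\ref{thm:main}(i), this
finite order is therefore sharp throughout the strong-converse regime.
Maximal Leakage, the limit $\alpha\to\infty$, gives a positive exponent only
for $\tau<1/e$.

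\section{Conclusion}
Two mechanisms govern the minimax quantile of low-rank denoising: Gaussian
error along the tangent space, and concealment of the signal in the noise
spectrum. The first is decisive below a critical confidence level. Above it,
the fraction of hidden components in our converse rises from zero to one.

Three questions remain open. For bounded rank and $\rho\in(\rho_1,\rho_2)$,
Propositions~\ref{prop:converse} and~\ref{prop:achieve} bound the exponent
from both sides but need not agree. We have not treated rank proportional to
$n$. We also have not determined the exponent for estimators constrained to
have rank at most $r$, although the converses apply to them.

\appendix
\section{Proofs}\label{app:proofs}
Call a matrix \emph{typical} if its norm is at most $b+\varepsilon_n$ and its
empirical singular-value law is within L\'evy distance $\varepsilon_n$ of
$\mu$. Here $\varepsilon_n\to0$ slowly enough that $Z$ is typical with
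probability tending to one. We use the same term for blocks of size
$(m-O(r))\times(n-O(r))$.

Let $\cG(B)$ be the set of matrices within Frobenius distance $B\sqrt r$ of a
typical matrix. Gaussian isoperimetry gives, for large $n$,
\begin{equation}\label{eq:iso}
P\{Z\notin\cG(B)\}\le e^{-B^2rn/2}.
\end{equation}
The vector of singular values is $1$-Lipschitz in Frobenius norm. Hence,
uniformly over $\cG(B)$, the empirical law of the singular values $y_i$ tends
to $\mu$, and
\begin{equation}\label{eq:few}
\sum_{i:\,y_i>t}y_i^2=O(r)\qquad\text{for each fixed }t>b.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}
\emph{The tangent model.} Write
$M=\left(\begin{smallmatrix}C&B\\A&M_2\end{smallmatrix}\right)$, where $C$ is
$r_1\times r_1$. Suppose that $M_2$ has rank at most $r_2$, while $A,B,C$ are
arbitrary. For large $T$, the matrix
\[
M^T:=\begin{pmatrix}T\,\Id+C&B\\A&M_2+A(T\,\Id+C)^{-1}B\end{pmatrix}
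\]
belongs to $\Theta_r$, and $M^T-(T\,\Id\oplus0)\to M$ as $T\to\infty$.
Translations of the noise law are continuous in total variation. Translating
an estimator by $T\,\Id\oplus0$ and letting $T\to\infty$ at fixed $n$ gives
the following reduction. For any prior on such $M$ and any $\tilde\rho>\rho$,
$F_n(\rho)$ is at least the Bayes failure probability at threshold
$\tilde\rho$.

For (a), take $r_1=r$ and give the $s_r$ entries of $(A,B,C)$ independent
Gaussian priors whose variance tends to infinity. Among balls of a given
radius, the one centred at the posterior mean has the largest posterior
mass. Letting $\tilde\rho\downarrow\rho$ proves (a).

\emph{The prior for (b).} Let $m'=m-r_1$. The $d_1=r_1(m+n-r_1)$ entries of
$(A,B,C)$ are standard Gaussian, and
\[
M_2=\sum_{i\le r_2}u_iv_i^\top,\qquad
u_i\sim\cN(0,\Id/m'),\quad v_i\sim\cN(0,\rho''\Id/n),
\]
all independently. Let $P$ be the joint law of these variables and $Y$. Let
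$Y_2$ be the block of $Y$ corresponding to $M_2$.

\emph{A law $Q$ under which every estimator fails.} Under $Q$, the entries of
$(A,B,C)$ keep their prior, and their noise has variance $\tau/n$, where
$\tau=\rho'/(1+\beta)$. Independently, $Y_2$ is pure noise conditioned to be
typical. It remains to specify the law of $(u_i,v_i)$ given $Y_2$.

Define $\nu>\sqrt\beta$ by $(1+\nu)(\beta+\nu)=b^2\rho''$, and let
$\theta:=(\beta+\nu)/b^2$. Choose $k$ with $r\ll k\ll n$. Let $\Pi$ project
onto the top $k$ left singular vectors of $Y_2$; their singular values are
$b+o(1)$. Set
\[
\Sigma:=\frac{(z_n-Y_2Y_2^\top)^{-1}}{n\theta}+(1-p)\frac\Pi k,
\]
where $p$ is the trace of the first term. We let $z_n\downarrow b^2$ so
slowly that $\|\Sigma\|=o(1/r)$ and the empirical versions of \eqref{eq:MP}
converge to their values at $b^2$, uniformly over typical $Y_2$. Then
$p\to(\beta+\sqrt\beta)/(\beta+\nu)<1$ and $\tr\Sigma=1$. Given $Y_2$, draw
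independently over $i$
\[
u_i\sim\cN(0,\Sigma),\qquad v_i\mid u_i\sim\cN(\theta Y_2^\top u_i,\theta\,\Id/n).
\]

Since $\tr\{(z_n-Y_2Y_2^\top)\Sigma\}\to\beta/\theta$, one has
$\Ee\|Y_2^\top u_i\|^2\to b^2-\beta/\theta=\nu/\theta$. Thus
$\Ee u_i^\top Y_2v_i\to\nu$ and $\Ee\|v_i\|^2\to\theta(1+\nu)=\rho''$.

Given $Y_2$, the centred Gaussian vector $(u_i,v_i)$ has a covariance of
trace $O(1)$ and norm $o(1/r)$, and hence of squared Frobenius norm $o(1/r)$.
It follows that $\|u_i\|^2$, $\|v_i\|^2$ and $u_i^\top Y_2v_i$ have variance
$o(1)$. It also follows that
$\Ee|\langle u_i,u_l\rangle\langle v_i,v_l\rangle|=o(1/r)$ for $i\ne l$.
Therefore, in $L^1(Q)$,
\begin{equation}\label{eq:lln}
\|M_2\|_F^2=r_2\rho''+o(r),\qquad\langle M_2,Y_2\rangle=r_2\nu+o(r).
\end{equation}
For the same reason, if $X$ is a function of $Y$ with $\|X\|_F=1$, then
$u_i^\top Xv_i$ has conditional mean $o(r^{-1/2})$ and conditional variance
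$o(1)$. Thus $\Ee\langle X,M_2\rangle^2=o(r)$. Taking $X$ parallel to the
corresponding block $\widehat M_2$ of any estimator gives
\[
\|\widehat M_2-M_2\|_F^2\ge\|M_2\|_F^2-\langle X,M_2\rangle^2=r_2\rho''-o_P(r).
\]
As in (a), the squared error on the other blocks stochastically dominates
$\tau\chi^2_{d_1}/(n+\tau)=r_1\rho'+o_P(r)$. Hence
$Q\{\ell>\tilde\rho\}\to1$, uniformly over estimators, whenever
$\tilde\rho<\phi\rho'+(1-\phi)\rho''$.

\emph{The cost of $Q$.} We bound $D_{\mathrm{KL}}(Q\|P)$ term by term. The
blocks $A,B,C$ contribute $d_1(\tau-1-\log\tau)/2=r_1nE_\lin(\rho')+o(rn)$.
Under $P$, the law of $((u_i,v_i)_i,Y_2)$ has density
$\exp\{n\langle M_2,Y_2\rangle-n\|M_2\|_F^2/2\}$ with respect to the product
of the prior and pure noise. By \eqref{eq:lln}, this density contributes
$r_2n(\rho''/2-\nu)+o(rn)$. Conditioning $Y_2$ contributes $o(1)$.

Each $v_i$ contributes $\frac n2\log(\rho''/\theta)+o(n)=\frac n2\log(1+\nu)+o(n)$.
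By \eqref{eq:MP}, each $u_i$ contributes
\[
-\tfrac12\log\det(m'\Sigma)
\le\tfrac12\log\det\Bigl(\frac{n\theta}{m'}(z_n-Y_2Y_2^\top)\Bigr)
=n\Bigl[\frac\beta2\log(\beta+\nu)+j(\sqrt\beta)+o(1)\Bigr].
\]
The total is at most $n[r_1E_\lin(\rho')+r_2E_\hid(\rho'')]+o(rn)$. Binary
data processing gives
$\log P(\mathcal A)\ge-(D_{\mathrm{KL}}(Q\|P)+\log2)/Q(\mathcal A)$ for any
event $\mathcal A$. Taking $\mathcal A=\{\ell>\tilde\rho\}$ proves (b).\qed

\subsection{Three preliminary lemmas}
The first lemma reduces both parts of Proposition~\ref{prop:achieve} to
signals of bounded norm.

\begin{lemma}\label{lem:clip}
Let $\eta$ be Lipschitz with $\eta(0)=0$. Suppose that $g(y):=y-\eta(y)$
satisfies $g(y)\to0$ and $g'(y)=O(y^{-2})$ as $y\to\infty$. For all
$B,\varepsilon>0$ there is $L$ with the following property. If $M'$ is
obtained from $M\in\Theta_r$ by capping its singular values at $L$, then for
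$Z\in\cG(B)$ and large $n$,
\[
\bigl\|\{\eta(M+Z)-M\}-\{\eta(M'+Z)-M'\}\bigr\|_F\le\varepsilon\sqrt r.
\]
\end{lemma}
\begin{proof}
The difference is $g(M'+Z)-g(M+Z)$. Extend $g$ to an odd function and replace
each matrix $A$ by
$\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. The map
$t\mapsto(\mathrm i-t)^{-1}$ traces a circle at speed $1/(1+t^2)$, so
$|g(s)-g(t)|\le C|(\mathrm i-s)^{-1}-(\mathrm i-t)^{-1}|$. Expanding in the
two eigenbases, it suffices to bound $\|R-R'\|_F$, where
$R=(\mathrm i-M-Z)^{-1}$ and $R'=(\mathrm i-M'-Z)^{-1}$. One has
\[
R-R'=(\Id+RZ)\,\Delta\,(\Id+ZR'),\qquad
\Delta=(\mathrm i-M)^{-1}-(\mathrm i-M')^{-1}.
\]
Here $\Delta$ has rank at most $2r$ and norm at most $2/L$. For $T\ge4$, the
matrix $Z$ is the sum of a matrix of norm at most $T$ and a matrix of rank at
most $q=2B^2r/(T-3)^2$. Hence all but $2q$ singular values of $R-R'$ are at
most $2(1+T)^2/L$. Since $\|R-R'\|\le2$,
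\[
\|R-R'\|_F^2\le8q+8r(1+T)^4/L^2.
\]
Choose first $T$ and then $L$ large.
\end{proof}
The lemma applies to all our shrinkers. Indeed, for large $y$ one has
$g(y)=w-aK_\lambda'(w)$, where $y=w+\lambda K_\lambda'(w)\sim w/a$; the case
$\lambda=0$ is $\eta_0$. By \eqref{eq:Kprime}, this expression is analytic in
$1/w$ and vanishes at $w=\infty$.

\begin{lemma}\label{lem:outliers}
Let $\Phi\ge0$ depend only on singular values, let $1\le l=O(r)$, and let $G$
be an $(m-l)\times(n-l)$ noise block. Then
\[
\Ee\Phi(Z)=\frac1{l!}\int_{\mathbb R_+^l}
\Ee\bigl[\Phi(\diag(y)\oplus G)\,\Xi(y,G)\,\mathbf 1\{\|G\|<\min_iy_i\}\bigr]\dd y
\]
for a weight $\Xi$ with the following property. Suppose that
$\min_iy_i\ge t$ for a fixed $t>b$, that $\sum_iy_i^2=O(r)$, and that the
empirical singular-value law of $G$ tends to $\mu$. Then
\[
\log\Xi\le-n\sum_iI(y_i)+o(rn).
\]
If $G$ is moreover typical, then
\[
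\log\Xi=-n\sum_iI(y_i)+\sum_{i<k}\log|y_i^2-y_k^2|+o(rn).
\]
\end{lemma}
\begin{proof}
The Wishart eigenvalue density~\cite[Section~3.2]{Mui} gives the identity with
\begin{gather*}
\Xi=C_l\prod_{i<k}|y_i^2-y_k^2|\prod_iy_i^{n-m}e^{-ny_i^2/2}\det(y_i^2-GG^\top),\\
C_l=\frac{(2\sqrt\pi)^l(n/2)^{l(m+n-l)/2}}
{\prod_{i=0}^{l-1}\Gamma(\frac{n-i}2)\Gamma(\frac{m-i}2)}.
\end{gather*}
By Stirling's formula, $\log C_l=ln[(1+\beta)/2+j(0)+o(1)]$. The first
product is at most $e^{O(r^2)}$.

For typical $G$, \eqref{eq:MP} evaluates the determinant. Up to a total error
$o(rn)$, each $y=y_i$ then contributes $n$ times
\[
\frac{1+\beta-y^2}2+(1+\beta)\log y-j(0)+2j(t_-)=j(t_-)-j(t_+)=-I(y),
\]
where $t_\pm=t_\pm(y^2)$. Here we used $t_++t_-=y^2-1-\beta$ and
$t_+t_-=\beta$. For general $G$, capping its singular values at $b$ can only
increase the determinant, which gives the upper bound.
\end{proof}

A \emph{Haar frame} is a uniformly distributed matrix with $r$ orthonormal
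columns.

\begin{lemma}\label{lem:haar}
Let $U_1$ consist of the first $k$ rows of a $d\times r$ Haar frame, where
$d\asymp n$ and $r\le k=O(r)$. Then
\[
\Ee\det(\Id-U_1^\top U_1)^{-(d-k-r-1)/2}\le e^{o(rn)}.
\]
If $\|A\|+\varepsilon<1$, then
\[
P\{\|U_1-A\|\le\varepsilon\}\ge\varepsilon^{kr}
\inf_{\|X-A\|\le\varepsilon}\det(\Id-X^\top X)^{d/2}.
\]
\end{lemma}
\begin{proof}
With respect to the uniform law on the operator-norm unit ball, $U_1$ has
density $c\det(\Id-X^\top X)^{(d-k-r-1)/2}$~\cite[Chapter~7]{Eat}. Clearly
$c\ge1$, which gives the second claim. The expectation in the first claim
equals $c$. Integrating the density over $\|X\|\le\varepsilon$ gives
$c\le\varepsilon^{-kr}(1-\varepsilon^2)^{-rd/2}$. Let $\varepsilon\to0$
slowly.
\end{proof}

\subsection{A spherical integral}
\begin{lemma}\label{lem:spherical}
Fix $\lambda\in(0,1)$, $w_0>b$ and $B$. Let $U,V$ be independent Haar frames
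in $\mathbb R^m$ and $\mathbb R^n$. Uniformly over $r\times r$ matrices $X$
and over $W\in\cG(B)$ with singular values $w_1\ge w_2\ge\cdots$,
\[
\log\Ee\exp\Bigl\{n\langle UXV^\top,W\rangle-\frac{na}2\|X\|_F^2\Bigr\}
\le n\sum_{i\le r}K_\lambda(w_i\vee w_0)+o(rn).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a scalar problem.} For $\theta>0$ and $z\ge b^2$, let
\[
J(\theta,z):=\frac{\theta z-\beta}2-\frac\beta2\int\log\frac{\theta(z-t^2)}\beta\,\mu(\mathrm dt)
=\frac{\theta z-\beta-\beta\log(\theta z)}2-j(t_-(z)).
\]
Put $J_w(\theta):=\min_{z\ge w^2}J(\theta,z)$. We claim that
\begin{equation}\label{eq:scalar}
\max_{0<\theta<1/a}\bigl\{J_w(\theta)+\tfrac12\log(1-a\theta)\bigr\}=K_\lambda(w).
\end{equation}
Let $\theta_c=t_-(w^2)/(1+t_-(w^2))$. The function $J$ is convex in $z$, and
\eqref{eq:MP} locates its minimiser. For $\theta\le\theta_c$ the minimiser is
$z=\zeta(\theta/(1-\theta))$, and $J_w(\theta)=-\frac12\log(1-\theta)$. The
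objective in \eqref{eq:scalar} is increasing on this range.

For $\theta\ge\theta_c$ the minimiser is $z=w^2$. Twice the derivative of the
objective is then $w^2-\beta/\theta-a/(1-a\theta)$, which is positive at
$\theta_c$. With $\theta=t/(a(1+t))$ it equals $w^2-a\zeta(t)$. The maximum
is therefore at $t=t_+(w^2/a)$, where $\theta w^2=\beta+t$. Substitution
gives \eqref{eq:scalar}. In both ranges, the minimiser satisfies
$\beta\le\theta z\le w^2/a$.

\emph{Step 2: reduction to a quadratic form.} Maximising over $X$ bounds the
exponent by $n\|U^\top WV\|_F^2/(2a)$. Let $S=WW^\top$ and write
$W^\top U=O(U^\top SU)^{1/2}$, where $O$ has orthonormal columns. Then
$V_1:=O^\top V$ is independent of $U$ and is distributed as the first $r$
rows of $V$. The bound equals $\frac n2\tr(\Theta U^\top SU)$, where
$\Theta:=V_1V_1^\top/a$.

Take $S$ diagonal. By \eqref{eq:few}, $S=S_1\oplus S_2$, where $S_1$ has size
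$k$ with $r\le k=O(r)$, and $\|S_2\|\le((b+w_0)/2)^2$. Let $U_1$ consist of
the first $k$ rows of $U$, and put $P=\Id-U_1^\top U_1$. The remaining rows
are $U'P^{1/2}$, where $U'$ is an independent Haar frame in dimension
$d=m-k$.

Let $\theta_i$, $\alpha_i$ and $\theta_i'$ be the decreasingly ordered
eigenvalues of $\Theta$, of $A:=\Theta^{1/2}U_1^\top U_1\Theta^{1/2}$ and of
$\Theta-A$. The $\theta_i'$ are also the eigenvalues of
$P^{1/2}\Theta P^{1/2}$. After rotating the columns $u_i'$ of $U'$, von
Neumann's trace inequality gives
\[
\tr(\Theta U^\top SU)\le\sum_iw_i^2\alpha_i+\sum_i\theta_i'\,u_i'^\top S_2u_i'.
\]

\emph{Step 3: integration over $U'$.} Write $U'=G(G^\top G)^{-1/2}$, where $G$
has independent columns $g_i\sim\cN(0,\Id/d)$. The Gram matrix is independent
of $U'$, and is within $o(1)$ of $\Id$ in norm with probability at least
$1/2$. On that event $\|u_i'-g_i\|=o(1)$ uniformly in $i$.

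Let $z_i$ attain $J_{w_0}(\theta_i')$. Since $\theta_i'z_i$ is bounded, the
expectation of $\exp\{\frac n2\sum_i\theta_i'u_i'^\top S_2u_i'\}$ over $U'$ is
at most $e^{o(rn)}$ times
\begin{multline*}
\prod_i\Ee\exp\Bigl\{\frac n2\theta_i'g_i^\top S_2g_i
-\frac{n\theta_i'z_i-d}2(\|g_i\|^2-1)\Bigr\}\\
=\prod_ie^{(n\theta_i'z_i-d)/2}\det\Bigl(\frac{n\theta_i'}d(z_i-S_2)\Bigr)^{-1/2}
=\exp\Bigl\{n\sum_iJ_{w_0}(\theta_i')+o(rn)\Bigr\}.
\end{multline*}
The error is uniform, because $\theta_i'z_i\ge\beta$ and $\|S_2\|/z_i$ is
bounded away from one.

\emph{Step 4: integration over $U_1$ and $V_1$.} It remains to bound
$\Ee e^{nF}$, where $F=\sum_i\{w_i^2\alpha_i/2+J_{w_0}(\theta_i')\}$. By
\eqref{eq:few}, $F=O(r)$. Lemma~\ref{lem:haar} gives
\[
\log\Ee e^{nF}\le n\sup\{F+(1-o(1))\mathcal L\}+o(rn),\qquad
\mathcal L:=\frac\beta2\log\det P+\frac12\log\det(\Id-a\Theta)\le0.
\]
Since $F=O(r)$, it suffices to show that
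$F+\mathcal L\le\sum_iK_\lambda(w_i\vee w_0)$.

The function $f(\theta):=J_{w_0}(\theta)+\frac\beta2\log\theta$ is a minimum
of affine functions with slopes $z/2$, so it is concave. By Lidskii's
theorem~\cite[Chapter~III]{Bha}, the vector $(\theta_i-\alpha_i)_i$ is
majorised by $(\theta_i')_i$. Hence
$\sum_if(\theta_i')\le\sum_if(\theta_i-\alpha_i)$. For every
$z\ge(w_i\vee w_0)^2$,
\[
\tfrac12w_i^2\alpha_i+f(\theta_i-\alpha_i)\le J(\theta_i,z)+\tfrac\beta2\log\theta_i.
\]
Finally, $\det P=\prod_i\theta_i'/\theta_i$. Together these give
\[
F+\mathcal L\le\sum_i\bigl\{J_{w_i\vee w_0}(\theta_i)+\tfrac12\log(1-a\theta_i)\bigr\},
\]
and \eqref{eq:scalar} completes the proof.
\end{proof}

\subsection{Absence of a third obstruction}
The next lemma compares what an outlying singular value adds to the
exponential moment of the loss with what it costs in probability. The worst
case is at the threshold or at infinity, and these are the two obstructions.

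\begin{lemma}\label{lem:key}
Let $\eta=\eta_{\lambda,w_0}$ with $K_\lambda(w_0)\ge\Lambda_\lin(\lambda)$.
For all $y\ge w_0$,
\[
H(y):=\frac\lambda2\eta(y)^2+K_\lambda(y-\lambda\eta(y))-K_\lambda(w_0)\le I(y).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:shrinker}, $H'=\eta$, so $(H-I)'=\eta-\eta_0$. We show that
$H-I\le0$ at both ends of $[w_0,\infty)$, and that $\eta-\eta_0$ stays
positive once it is positive. These two facts imply the lemma.

\emph{The endpoints.} At $w_0$ one has $H=0\le I$. On the last branch of
\eqref{eq:shrinker}, write $y=w+\lambda\eta$. As $w\to\infty$, one has
$\eta=w/a+O(1/w)$ and
\[
K_\lambda(w)=\frac{w^2}{2a}-\frac{1+\beta}2\Bigl(1+\log\frac{w^2}a\Bigr)-j(0)+o(1).
\]
The same expansion with $a=1$ holds for $I$. Moreover,
$\lambda\eta^2+w^2/a-y^2=\lambda a(\eta-w/a)^2\to0$ and $w/y\to a$. Hence
$H-I\to\Lambda_\lin(\lambda)-K_\lambda(w_0)\le0$.

\emph{The middle branch.} Here $\eta-\eta_0$ is convex and is negative at
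$w_0$. Once positive, it remains positive up to the end of the branch.

\emph{The last branch.} Let $\nu=t_+(w^2/a)$ and $R=t_-(w^2)$, so that
$\eta=(\nu-R)/w$. Put
\[
\alpha=\frac{\beta+R}{\nu-R},\quad\gamma=\frac{1+R}{\nu-R},\quad
s=\alpha+\gamma,\quad\kappa=\frac{\alpha\gamma}{s^2},\quad
\xi=as-\lambda\alpha\gamma.
\]
From
\[
\lambda=1-\frac{\zeta(R)}{\zeta(\nu)}=\frac{(\nu-R)(\nu R-\beta)}{R(1+\nu)(\beta+\nu)}
\]
we obtain
\[
a-\lambda\gamma=\frac{\beta(1+R)}{R(\beta+\nu)}>0,\qquad
a-\lambda\alpha=\frac{\beta+R}{R(1+\nu)}>0.
\]
Also $a+\xi=a(1+\alpha)(1+\gamma)-\alpha\gamma=w/\eta$. Therefore
\begin{equation}\label{eq:ident}
\alpha(1+\alpha)(a-\lambda\gamma)=\frac\beta{\eta^2},\qquad
\gamma(1+\gamma)(a-\lambda\alpha)=\frac1{\eta^2},\qquad
\frac y\eta=1+\xi.
\end{equation}
Adding and subtracting the first two identities gives
\[
\frac{1+\beta}{\eta^2}=\xi(1+s)-(2-\lambda)\alpha\gamma,\qquad
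\frac{1-\beta}{\eta^2}=(\gamma-\alpha)(a+\xi).
\]
Insert these in \eqref{eq:eta0} and use $s-\xi=\lambda(s+\alpha\gamma)$. This
yields
\begin{align*}
1-\frac{\eta_0(y)^2}{\eta^2}
&=2\xi s-\xi^2-2(2-\lambda)\alpha\gamma
-(s^2-4\alpha\gamma)\Bigl(\frac{a+\xi}{1+\xi}\Bigr)^2\\
&=\lambda(s+\alpha\gamma)^2(C-\lambda),
\end{align*}
where
\[
C:=\frac{(1-4\kappa)f+2\kappa}{(1+\kappa s)^2},\qquad
f:=\frac{2+2\xi-\lambda}{(1+\xi)^2}.
\]
It suffices to show that $C$ increases with $w$.

As $w$ increases, $\nu$ increases and $R$ decreases. So $\alpha$, $\gamma$
and $s$ decrease. The ratio $\alpha/\gamma\le1$ does not increase, and hence
neither does $\kappa\le1/4$. The partial derivatives of $\xi$ are
$a-\lambda\gamma$ and $a-\lambda\alpha$, so $\xi$ decreases too. Note that
$0<\xi\le s$.

Now regard $C$ as a function of $(\xi,s,\kappa)$. It is nonincreasing in
$\xi$, since $f$ is, and it is decreasing in $s$. If $f\ge1/2$, it is clearly
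decreasing in $\kappa$. If $f<1/2$, then $\partial_\kappa C$ has the sign of
\[
(2-4f)(1-\kappa s)-2sf\le2-2f(2+s)<0,
\]
because $f\ge1/(1+\xi)\ge1/(1+s)$. Thus $C$ increases with $w$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:achieve}(a)}
Write $\eta=\eta_{\lambda,w_0}$. We show that for all fixed $L$ and $B$,
uniformly over $M\in\Theta_r$ with $\|M\|\le L$,
\begin{equation}\label{eq:mgf}
\Ee_M\Bigl[e^{\lambda n\|\eta(Y)-M\|_F^2/2}\,\mathbf 1\{Y\in\cG(B)\}\Bigr]
\le e^{rnK_\lambda(w_0)+o(rn)}.
\end{equation}
For such $M$, $Z\in\cG(B)$ implies $Y\in\cG(B+L)$. The proposition then
follows from Markov's inequality, from \eqref{eq:iso} with
$B^2>\lambda\rho$, and from Lemma~\ref{lem:clip} with $\varepsilon$
arbitrarily small.

Changing measure to $M=0$, the left-hand side of \eqref{eq:mgf} becomes
\[
\Ee_0\Bigl[\mathbf 1\{Y\in\cG(B)\}\exp\Bigl\{\frac{\lambda n}2\|\eta(Y)\|_F^2
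+n\langle M,W\rangle-\frac{na}2\|M\|_F^2\Bigr\}\Bigr],
\qquad W:=Y-\lambda\eta(Y).
\]
By orthogonal invariance, the singular vectors of $M$ may be replaced by Haar
frames. The singular values of $W$ are $y_i-\lambda\eta(y_i)$, and
\eqref{eq:few} shows that $W\in\cG(B')$ for a fixed $B'$.
Lemmas~\ref{lem:spherical} and~\ref{lem:key} therefore bound the expectation by
\[
e^{rnK_\lambda(w_0)+o(rn)}\,
\Ee_0\Bigl[\mathbf 1\{Y\in\cG(B)\}\exp\Bigl\{n\sum_{i:\,y_i>w_0}I(y_i)\Bigr\}\Bigr].
\]
Split the last expectation according to the number $l=O(r)$ of singular
values above $w_0$. The term $l=0$ is at most one. For $l\ge1$,
Lemma~\ref{lem:outliers} cancels the exponential up to a factor $e^{o(rn)}$.
By \eqref{eq:few}, the remaining integral is over a set of volume at most
$(C\sqrt r)^l=e^{o(rn)}$. This proves \eqref{eq:mgf}.\qed

\subsection{Proof of Proposition~\ref{prop:achieve}(b)}
\emph{One component.} Let $\tau=\rho/(1+\beta)<1$. For $h>0$, define
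$\alpha,\gamma,x,y>0$ by
\[
h\alpha(1+\alpha)=\tau\beta,\quad h\gamma(1+\gamma)=\tau,\quad
x(h)^2=h(1+\alpha)(1+\gamma),\quad\eta_0(y(h))=\sqrt h.
\]
The function $x(h)^2$ is continuous and at least $h$, and it tends to
$\tau\sqrt\beta$ as $h\downarrow0$. Directly from the definitions,
\begin{equation}\label{eq:one}
x^2-h=h(\alpha+\gamma+\alpha\gamma)\le\rho,\qquad h\alpha\gamma\le\tau\sqrt\beta.
\end{equation}
We also claim that
\begin{equation}\label{eq:cost}
c:=I(y)-y\sqrt h+\frac h2(1+\alpha+\gamma)
+\frac\beta2\log\Bigl(1+\frac1\alpha\Bigr)+\frac12\log\Bigl(1+\frac1\gamma\Bigr)
\le E_\lin(\rho).
\end{equation}
To see this, fix $h$ and vary $\tau$. At $\tau=1$, the numbers $\alpha,\gamma$
are those of \eqref{eq:ident} with $\lambda=0$ and $w=y$. In that notation,
\[
y\sqrt h=h(1+\alpha+\gamma)=\nu-R,\qquad
1+\frac1\alpha=\frac{\beta+\nu}{\beta+R},\qquad
1+\frac1\gamma=\frac{1+\nu}{1+R}.
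\]
Since $I(y)=j(\nu)-j(R)$, it follows that $c=0$ at $\tau=1$. For $\tau<1$,
\[
-\frac{\partial c}{\partial\tau}
=\frac12\Bigl(\frac1\tau-1\Bigr)\Bigl(\frac\beta{1+2\alpha}+\frac1{1+2\gamma}\Bigr)
\le\frac{1+\beta}2\Bigl(\frac1\tau-1\Bigr).
\]
Integration proves \eqref{eq:cost}.

\emph{The estimator.} Choose $h_0>0$ so small that
\[
x(h_0)^2<\sqrt\beta,\qquad x(h_0)^2+h_0\le\rho,\qquad I(y(h_0))\le E_\lin(\rho).
\]
Let $\eta$ equal $\eta_0$ above $y(h_0)$, vanish below $(b+y(h_0))/2$, and be
affine in between. By Lemma~\ref{lem:clip} and \eqref{eq:iso}, with
$B^2/2>E_\lin(\rho)$, we may assume that the singular values $x_1,\dots,x_r$
of $M$ are at most a fixed $L$.

If $x_i\ge x(h_0)$, choose $h_i\in[h_0,L^2]$ with $x(h_i)=x_i$, and set
$p_i=(1+\alpha_i)^{-1/2}$ and $q_i=(1+\gamma_i)^{-1/2}$. Then
\[
x_ip_iq_i=\sqrt{h_i},\qquad R_i:=x_i^2(1-p_i^2)(1-q_i^2)=h_i\alpha_i\gamma_i.
\]
Otherwise call $i$ \emph{weak}, and set $h_i=h_0$, $p_i=q_i=0$ and
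$R_i=x_i^2$. In both cases $R_i$ is bounded by a constant smaller than
$\sqrt\beta$.

\emph{A success event.} By invariance and a change of measure, the success
probability equals
\[
\Ee_0\bigl[\mathbf 1\{\ell\le\tilde\rho\}\,e^{n\langle M,Y\rangle-n\|M\|_F^2/2}\bigr],
\qquad M=U\diag(x)V^\top,
\]
where $U,V$ are independent Haar frames. After averaging over $U,V$, the
integrand depends only on the singular values of $Y$. Apply
Lemma~\ref{lem:outliers} with $l=r$, so that $Y=\diag(y)\oplus G$. Restrict
the integral to
\[
y_i\in[y(h_i),y(h_i)+\varepsilon],\qquad
\|U_1-\diag(p)\|\le\varepsilon,\qquad\|V_1-\diag(q)\|\le\varepsilon,
\]
where $U_1,V_1$ consist of the first $r$ rows. Below, the constants in
$O(\varepsilon)$ depend only on $\beta,\rho,h_0,L$.

On this set, $M_{ii}=x_ip_iq_i+O(\varepsilon)$ for $i\le r$. The lower right
block $M_2$ has the same nonzero singular values as
\[
(\Id-U_1^\top U_1)^{1/2}\diag(x)(\Id-V_1^\top V_1)^{1/2},
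\]
and these are $\sqrt{R_i}+O(\varepsilon)$. In particular,
$\|M_2\|\le\beta^{1/4}$ for small $\varepsilon$. The factor
$e^{n\langle M_2,G\rangle}$ replaces $G$ by $M_2+G$ and leaves a factor
$e^{n\|M_2\|_F^2/2}$.

The matrix $M_2+G$ is typical with probability tending to one. Its empirical
law converges because $M_2$ has rank $o(n)$. For its norm, let $g,g'$ be
independent standard Gaussian vectors. The Sudakov--Fernique inequality for
processes with equal means~\cite[Theorem~2.2.3]{AT} gives
\begin{align*}
\Ee\|M_2+G\|
&\le\Ee\sup_{\|u\|=\|v\|=1}\Bigl\{u^\top M_2v+\frac{\langle g,u\rangle+\langle g',v\rangle}{\sqrt n}\Bigr\}\\
&\le\sup_{s,t\in[0,1]}\Bigl\{\beta^{1/4}st+\sqrt{\beta(1-s^2)}+\sqrt{1-t^2}\Bigr\}+o(1)
\le b+o(1).
\end{align*}
Here $s,t$ are the lengths of the projections of $u,v$ onto the column and
row spaces of $M_2$. The last step uses $\sqrt{1-s^2}\le1-s^2/2$. Gaussian
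concentration completes the verification.

When $M_2+G$ is typical, $\eta(Y)=\diag(\eta_0(y_i))\oplus0$. Up to
$O(\varepsilon)$, component $i$ then contributes $x_i^2-h_i$ to the squared
error, or $x_i^2+h_0$ if it is weak. By \eqref{eq:one} and the choice of
$h_0$, one has $\ell\le\rho+O(\varepsilon)\le\tilde\rho$ for small
$\varepsilon$.

\emph{Its probability.} By Jensen's inequality, the integral of
$\prod_{i<k}|y_i^2-y_k^2|$ over the chosen box is at least
$\varepsilon^r(c_0\varepsilon)^{r^2}=e^{-o(rn)}$, for a universal $c_0>0$.
Also $r!=e^{o(rn)}$. Lemmas~\ref{lem:outliers} and~\ref{lem:haar} now bound
the success probability from below by
$\exp\{-n\sum_ic_i-O(\varepsilon)rn-o(rn)\}$, where
\[
c_i=I(y(h_i))-y(h_i)x_ip_iq_i+\frac{x_i^2-R_i}2
-\frac\beta2\log(1-p_i^2)-\frac12\log(1-q_i^2).
\]
For weak $i$, $c_i=I(y(h_0))$. For all other $i$, $c_i$ is the quantity $c$
in \eqref{eq:cost}. Hence $c_i\le E_\lin(\rho)$ for every $i$. Letting
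$\varepsilon\downarrow0$ completes the proof.\qed

\end{document}
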